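\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\code}{code}
\DeclareMathOperator{\nxt}{next}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fail}{\mathsf{fail}}

\begin{document}

\title{Near-tight bounds on distributed random walk sampling\\ in multigraphs for walks of up to linear length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many rounds a bandwidth-limited network needs to sample a random walk of length $\ell$. The network is an $n$-node multigraph of diameter $D$ whose edge multiplicities are at most $2^{\poly(n)}$. Das Sarma et al.\ gave an $\tilde O(\sqrt{\ell D}+D)$-round algorithm. Nanongkai, Das Sarma and Pandurangan [PODC'11] proved a matching lower bound for $D\le\ell\le (n/(D^3\log n))^{1/4}$ and conjectured that it extends to all $\ell=O(n)$.

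We determine how far it extends. For $20\log\ell\le D\le\ell=O(n)$, we prove a lower bound of $\tilde\Omega(\min\{\sqrt{\ell D},\sqrt n\}+D)$ rounds, which confirms the conjecture up to $\ell=n/D$. We also show that, for $\ell=O(n)$, the destination of the walk can be sampled exactly in $\tilde O(\sqrt n+D)$ rounds with high probability. So the conjecture is false in general, and for sampling the destination our lower bound is tight up to polylogarithmic factors. The algorithm does not cover the version in which all nodes learn their positions in the walk.

The lower bound rests on a tradeoff between rounds and queries for following a pointer through a chain of butterfly networks. The algorithm uses reversibility to cut the walk into phases in which degrees are polynomially related, and samples the outcomes of all potential phases at once.
\end{abstract}

\noindent{\bf Keywords:} Random walks, CONGEST model, Lower bounds, Lifting, Exact sampling.

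\section{Introduction}

A network can sample a random walk of length $\ell$ by forwarding a token for $\ell$ rounds. Although the walk is defined one step at a time, much faster methods exist \cite{DNP09,DNPT13}. Nanongkai, Das Sarma and Pandurangan \cite{NDP11} showed that the best of them is optimal when the walk is very short compared with the size of the network. This paper is about longer walks. We first fix the model and the problems, and then compare our results with earlier ones.

\subsection{Distributed Computing Model}

We use the $\mathcal{CONGEST}$ model on multigraphs, as in \cite{NDP11}. The network is a connected undirected multigraph $G=(V,E)$ with $n$ nodes, which have distinct $O(\log n)$-bit IDs. A node initially knows its ID, the IDs of its neighbors, the multiplicities of its edges, and whether it is the source. In each synchronous round, every copy of an edge carries $O(\log n)$ bits in each direction. Local computation, including sampling from a known distribution, is free.

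Throughout the paper, $2\le\ell\le\poly(n)$ and multiplicities are at most $2^{\poly(n)}$. The hard networks of \cite{NDP11} have exponentially large multiplicities, and so do ours. Our lower bound allows shared randomness. Our algorithm uses private randomness and only one copy of each edge. Logarithms are to base two, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide $\polylog n$ factors.

\subsection{Problems}

Let $P(u,v)$ be the multiplicity of the edge $uv$ divided by $\deg(u)$, where degrees count multiplicities. Let $X_0=s,X_1,\dots,X_\ell$ be the walk with transition matrix $P$ from a source $s$. Three versions of the problem have been studied.
\begin{enumerate}
\item \emph{Destination outputs source:} the node $X_\ell$ outputs the ID of $s$.
\item \emph{Source outputs destination:} the node $s$ outputs the ID of $X_\ell$.
\item \emph{Nodes know their positions:} each node $v$ outputs $\{t: X_t=v\}$.
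\end{enumerate}
The first is the basic problem of \cite{NDP11}. We call the first two the \emph{destination versions}. An algorithm has \emph{error} $\delta$ if its joint output is within total variation distance $\delta$ of the required distribution, and it is \emph{exact} if $\delta=0$.

\subsection{Previous work and our results}

Das Sarma, Nanongkai and Pandurangan \cite{DNP09} gave the first algorithm sublinear in $\ell$. With Tetali \cite{DNPT13}, they improved the time to $\tilde O(\sqrt{\ell D}+D)$ for all three versions. The main theorem of \cite{NDP11} is a lower bound of $\Omega(\sqrt{\ell D}+D)$ on multigraphs for
\[
D\le \ell\le \bigl(n/(D^3\log n)\bigr)^{1/4}.
\]
The conclusion of that paper conjectures a bound of $\tilde\Omega(\sqrt{\ell D})$ for every $\ell=O(n)$.

The proof in \cite{NDP11} uses the pointer chasing bound of Nisan and Wigderson \cite{NW93}, which has since been improved by Yehudayoff \cite{Yeh20} and by Mao, Yang and Zhang \cite{MYZ25}. Substituting the newer bounds extends the range to $\ell\le\sqrt n/\polylog n$. This is the widest range we know how to obtain from earlier work, and those communication bounds are already nearly tight. Our first result reaches $\ell=n/D$.

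\begin{theorem}\label{thm:lower}
Let $20\log\ell\le D\le\min\{\ell,n-1\}$. Any algorithm that solves one of the three versions for length $\ell$, with error at most $1/10$, on all $n$-node multigraphs of diameter at most $D$ needs
\[
\Omega\left(\min\left\{\frac{\sqrt{\ell D}}{\log n},\ \sqrt{\frac{n}{\log^3 n}}\right\}+D\right)
\]
rounds. If also $\ell\le\sqrt n/\log n$, it needs $\Omega(\sqrt{\ell D})$ rounds.
\end{theorem}

The last sentence is the consequence of \cite{MYZ25} just mentioned. We include it so that no logarithmic factor is lost in the range of \cite{NDP11}. A condition $D=\Omega(\log\ell)$ is also implicit in the choice of parameters there. For polylogarithmic $D$, the largest bound given by \cite{NDP11} is $\tilde\Omega(n^{1/8})$. The substitution raises it to $\tilde\Omega(n^{1/4})$, and Theorem~\ref{thm:lower} raises it to $\tilde\Omega(n^{1/2})$.

Our second result shows that the term $\sqrt n$ in the minimum is necessary.

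\begin{theorem}\label{thm:upper}
Let $\ell\le\poly(n)$ and let $c$ be a constant. There is an exact algorithm for both destination versions which, on every $n$-node multigraph with diameter $D$ and multiplicities at most $2^{\poly(n)}$, finishes in $\tilde O(\sqrt n+\sqrt\ell+D)$ rounds with probability at least $1-n^{-c}$.
\end{theorem}

For $\ell=n$ and $D=\sqrt n$, this is $\tilde O(\sqrt n)$ rounds, whereas the conjectured lower bound is $\tilde\Omega(n^{3/4})$. More generally, for $\ell=O(n)$ the conjecture fails by a polynomial factor whenever $\ell D/n$ and $\ell/D$ are both $n^{\Omega(1)}$. Combining the two theorems with the algorithm of \cite{DNPT13} gives the following.\footnote{Following \cite{NDP11}, we quote that algorithm for multigraphs. It is used only for this corollary.}

\begin{corollary}\label{cor:tight}
Let $20\log\ell\le D\le\ell=O(n)$ and $D<n$. On $n$-node multigraphs with diameter at most $D$ and multiplicities at most $2^{\poly(n)}$, both destination versions have round complexity
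\[
\tilde\Theta\bigl(\min\{\sqrt{\ell D},\sqrt n\}+D\bigr).
\]
\end{corollary}

\subsection{Techniques and proof overview}

The lower bound keeps two ideas of \cite{NDP11}. Geometrically increasing multiplicities force the walk along a chosen route, and a large diameter lets two parties simulate the network with few messages. Our network consists of long paths and shortcut trees, in the tradition of \cite{PR00,Elk06,DHK12}. Section~\ref{sec:reduction} gives a general reduction along these lines.

The difficulty is to find a hard problem that fits in this network. For a lower bound near $\sqrt n$ there is room for only about $\sqrt n$ paths, so the problem must need communication nearly linear in the number of paths. Moreover, the paths form layers, and there may be far more layers than paths per layer. Random functions between layers are then a poor choice, because trajectories merge and forget where they started. We use permutations computed by butterfly networks. In Section~\ref{sec:butterfly}, a potential argument shows that each butterfly costs either a constant fraction of a round or a number of queries proportional to its width. The lifting theorem of Chattopadhyay et al.\ \cite{CFKMP21} carries this over to communication, and Theorem~\ref{thm:lower} follows in Section~\ref{sec:lower}.

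For the algorithm, we group nodes into levels by the order of magnitude of their degrees. By reversibility, the walk is unlikely ever to fall two levels. It therefore splits into phases, each confined to two consecutive levels and ending with a step to a higher one. We jump directly to the end of each phase, in the spirit of Kelner and M\k{a}dry \cite{KM09}. Within a phase, the Chebyshev expansion of Carne \cite{Car85} (see also \cite{SV14}) applies $\ell$ steps of the walk to a vector in $\tilde O(\sqrt\ell)$ rounds.

There may be too many phases to handle one after another. In Section~\ref{sec:exit} we therefore sample an exit for every possible starting node simultaneously. The sampler is a Poisson variant of precision sampling \cite{AKO11} and perfect $L_1$ sampling \cite{JW18}. Its key additional property is that the starting nodes can be joined to their exits by shallow trees with little overlap. In Section~\ref{sec:upper} we follow the resulting pointers using random landmarks \cite{UY91}, restore the durations of the phases, and remove all sampling error.

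\section{From two-party programs to random walk lower bounds}\label{sec:reduction}

A \emph{program} of width $w$ and odd length $k$ is a sequence of functions $F_1,\dots,F_k:[w]\to[w]$. Alice holds the functions with odd index and Bob holds the others. Put $a_0=1$ and $a_i=F_i(a_{i-1})$. The \emph{value} of the program is $a_k$. In Sections~\ref{sec:reduction}--\ref{sec:lower}, the numbers $n,D,\ell$ are as in Theorem~\ref{thm:lower}, and
\[
h=\lfloor D/6\rfloor,\qquad \rho=100n\ell .
\]

\begin{theorem}\label{thm:reduction}
Let $\lambda\ge h$ be an integer with $3k\lambda\le\ell$ and $7wk\lambda\le n$. Suppose that one of the three versions can be solved with error $1/10$ in fewer than $\lambda$ rounds on all $n$-node multigraphs of diameter at most $D$. Then there is a public-coin protocol that announces the value of any program of width $w$ and length $k$, correctly with probability at least $0.89$. It uses $O(\lambda\log^2n)$ bits and at most $5\lambda/h$ messages, and Alice speaks first.
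\end{theorem}

\subsection{Description of the network}

\paragraph{Tracks.} Let $L=2\lambda+h\le 3\lambda$. For each $(i,a)\in[k]\times[w]$ there is a path, called \emph{track} $(i,a)$, with one node in each of the columns $1,\dots,L$. We order its nodes from left to right if $i$ is odd and from right to left if $i$ is even. The $j$th node in this order has \emph{rank} $(i-1)L+j$.

\paragraph{Trees.} Each of the first $\lambda$ columns has a \emph{hub}, adjacent to all nodes of that column. These hubs are, in order, the leaves of a binary \emph{left tree} with depth $\gamma=\lceil\log\lambda\rceil$ and at most $2\lambda$ nodes. The last $\lambda$ columns have hubs and a \emph{right tree} in the same way. The $h$ middle columns have no hubs. The source $s$ is the hub of column $1$, and has rank $0$. So far there are at most $3wk\lambda+4\lambda\le n$ nodes. We attach pendant nodes to $s$ to make the total $n$.

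\paragraph{Multiplicities.} Each node of rank less than $kL$ has a \emph{successor}. The successor of $s$ is the first node of track $(1,F_1(1))$. For the last node of track $(i,a)$ it is the first node of track $(i+1,F_{i+1}(a))$. For any other track node it is the next node on its track. A node of rank $j$ is joined to its successor by an edge of multiplicity $\rho^{j+1}$. All remaining edges have multiplicity one.

IDs do not depend on the program. Alice's input affects only the initial states of $s$ and of column $1$, and Bob's affects only those of column $L$.

\begin{lemma}\label{lem:network}
The network has diameter at most $D$. With probability at least $0.99$, the node $X_\ell$ is one of the last two nodes of track $(k,a_k)$.
\end{lemma}

\begin{proof}
Every node is within distance $h+\gamma+1$ of one of the two roots, and the roots are within distance $2\gamma+h+3$ of each other. Since $\lambda\le\ell$ and $20\log\ell\le D\le \ell$, the diameter is at most $3h+4\gamma+5\le D/2+4\log\ell+9\le D$.

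At a node of rank $j<kL$, each edge other than the one to the successor has multiplicity at most $\rho^j$. So the walk moves to the successor except with probability $n/\rho=1/(100\ell)$. From a node of rank $kL$, it steps back along its track except with the same probability. If no exception occurs, the walk reaches the end of track $(k,a_k)$ at time $kL\le\ell$ and then stays on the last edge of that track.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}

Take the algorithm's randomness from the public coins and run it for $T=\lambda-1$ rounds. For $0\le t\le T$, let $A_t$ consist of the pendant nodes, the first $t+1$ columns, and every left-tree node all of whose leaves are hubs of these columns. Define $B_t$ likewise from the last $t+1$ columns and the right tree. The sets grow with $t$ and have two properties.

First, the distance between $A_T$ and $B_T$ exceeds $h$, because any path between them crosses the middle columns.

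Second, at most $\gamma$ edges join $A_t$ to $V\setminus A_{t+1}$, and each has multiplicity one. Indeed, such an edge joins a tree node in $A_t$ to a parent outside $A_t$. This parent is an ancestor of the hub of column $t+1$ and has only one child in $A_t$. The same holds for $B_t$.

Alice maintains the states of $V\setminus B_t$ after round $t$, and Bob those of $V\setminus A_t$. They know these for $t=0$. Suppose they know them for $t=t_0$. By the first property, Alice can compute on her own everything that nodes of $A_T$ send in the next $h$ rounds. In one message, she gives Bob what is sent from $A_t$ to $V\setminus A_{t+1}$ in round $t+1$, for all $t_0\le t<\min\{t_0+h,T\}$. This is all he lacks to advance his states through these rounds. Bob then does the same for Alice. By the second property, the total cost is $O(T\gamma\log n)=O(\lambda\log^2n)$ bits.

At the end, Alice knows the output of $s$ and Bob knows the outputs in the last two columns. By Lemma~\ref{lem:network}, with probability at least $0.99-0.1$ these outputs identify track $(k,a_k)$: to Alice in version 2, and to Bob in versions 1 and 3. That party announces $a_k$. The number of messages is at most $2\lceil T/h\rceil+1\le5\lambda/h$. \qed

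\section{The butterfly chasing problem}\label{sec:butterfly}

Let $m=2^\mu$. A \emph{pointer} is a string in $\{0,1\}^\mu$. A \emph{block} consists of $\mu$ stages. Stage $\nu$ has $m/2$ \emph{switches}, one for each pair of strings that differ only in coordinate $\nu$, and each switch holds one input bit. When a pointer passes the stage, its coordinate $\nu$ is flipped if the bit of its switch is $1$. We use two facts.
\begin{itemize}
\item For any setting of the bits, a block permutes the $m$ pointers, and exactly two of them pass through each switch.
\item For any $x,y\in\{0,1\}^\mu$, there is exactly one possible route from $x$ to $y$ through a block. It is followed if and only if its $\mu$ switches hold prescribed bits.
\end{itemize}
In the \emph{butterfly chasing problem} there are $\kappa$ consecutive blocks, and hence $N=\kappa\mu m/2$ input bits. Let $z_0=0^\mu$ and let $z_i$ be the image of $z_{i-1}$ under block $i$. The goal is to output $z_\kappa$.

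A \emph{parallel decision tree} of depth $r$ reads the input in $r$ rounds. In each round it queries a set of bits chosen from the earlier answers.

\begin{lemma}\label{lem:query}
Let $m\ge128$. If a randomized parallel decision tree of depth $r$ makes at most $q$ queries in total and outputs $z_\kappa$ with probability at least $3/4$ on every input, then
\[
\kappa\le 4(r+1)+64q/m .
\]
\end{lemma}

\begin{proof}
Draw the input uniformly. By averaging, we may take the tree to be deterministic with success probability at least $3/4$. Let $H_t$ denote the queries and answers of the first $t$ rounds. Given $H_t$, the unqueried bits are independent and uniform, so the blocks are independent. Put
\[
p_i^t(x)=\Pr[z_i=x\mid H_t],\qquad R_i^t(x,y)=\Pr[\text{block $i$ maps $x$ to $y$}\mid H_t].
\]
The matrix $R_i^t$ is doubly stochastic, and $p_i^t=p_{i-1}^tR_i^t$. Say that there is a \emph{drop} at $(i,t)$ if
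\[
p_{i-1}^t(z_{i-1})\ge16/m\quad\text{and}\quad p_i^t(z_i)<8/m .
\]
We count drops in two ways.

\begin{claim}\label{cl:few}
For each $t$, the expected number of $i$ with a drop at $(i,t)$ is at most $2$.
\end{claim}

\begin{proof}
Let $\phi(a)=\min\{a,8/m\}$ and $\Psi(p)=\sum_x\phi(p(x))\in[0,1]$. Fix $H_t$ and write $p=p_{i-1}^t$, $p'=p_i^t$ and $R=R_i^t$. The rows of $R$ sum to one, so
\[
\Psi(p')-\Psi(p)=\sum_y\Bigl(\phi(p'(y))-\sum_xR(x,y)\phi(p(x))\Bigr).
\]
If $p'(y)\ge8/m$, the term of $y$ is nonnegative because the columns of $R$ sum to one. Otherwise it equals $\sum_xR(x,y)(p(x)-\phi(p(x)))$. Here $p(x)-\phi(p(x))$ is nonnegative, and is at least $p(x)/2$ when $p(x)\ge16/m$. Hence
\[
\Psi(p_i^t)-\Psi(p_{i-1}^t)\ge\tfrac12\Pr[\text{drop at }(i,t)\mid H_t].
\]
The left sides sum over $i$ to at most one.
\end{proof}

\begin{claim}\label{cl:many}
Let $q_i$ be the number of queries to block $i$. With probability at least $1/2-32\,\E[q_i]/m$, there is a drop at $(i,t)$ for some $0\le t\le r$.
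\end{claim}

\begin{proof}
Let $\tau$ be the first $t$ with $p_{i-1}^t(z_{i-1})\ge16/m$, and let $\tau=\infty$ if there is none. There is a drop at $(i,\tau)$ unless one of the following events occurs.

\emph{(a) $\tau=\infty$.} A doubly stochastic matrix does not increase the largest entry of a vector. Therefore
\[
\tfrac34\le\E\max_yp_\kappa^r(y)\le\E\max_xp_{i-1}^r(x)\le\tfrac{16}m+\Pr\bigl[p_{i-1}^r(z_{i-1})\ge\tfrac{16}m\bigr].
\]
So (a) has probability at most $3/8$.

\emph{(b) $\tau<\infty$, and the route of $z_{i-1}$ through block $i$ meets a switch queried in rounds $1,\dots,\tau$.} Consider a switch of block $i$ queried in round $t$. The choice of this switch is determined by $H_{t-1}$. If $t\le\tau$, then $p_{i-1}^{t-1}(z_{i-1})<16/m$. Condition on $H_{t-1}$ and on all bits of block $i$. Then $z_{i-1}$ still has distribution $p_{i-1}^{t-1}$, and exactly two of its values are routed through the switch. The probability that the route meets the switch and $t\le\tau$ is thus at most $32/m$. Summing over queries bounds the probability of (b) by $32\,\E[q_i]/m$.

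\emph{(c) $\tau<\infty$, the route meets no such switch, and $p_i^\tau(z_i)\ge8/m$.} The event $\tau=t$ is determined by $H_t$ and $z_{i-1}$; condition on these. A given route consisting of unqueried switches is followed with probability $1/m$. At most $m/8$ strings $y$ have $p_i^t(y)\ge8/m$, and there is one route to each. So (c) has probability at most $1/8$.
\end{proof}

The two claims give $\kappa/2-32q/m\le2(r+1)$, which is the lemma.
\end{proof}

\paragraph{The two-party problem.} For each switch $e$, give Alice a string $x_e\in\{0,1\}^b$ and Bob a string $y_e\in\{0,1\}^b$. The bit of $e$ is the inner product $\langle x_e,y_e\rangle\bmod2$. Inner product has discrepancy at most $2^{-b/2}$, so the following is a special case of the round-preserving lifting theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi.

\begin{theorem}[{\cite[Theorem 5.1]{CFKMP21}}]\label{thm:lifting}
There is a constant $c_0$ such that the following holds for $N\ge2$ and $b\ge c_0\log N$. Let $\Pi$ be a public-coin protocol on inputs $x,y\in(\{0,1\}^b)^N$ with $r$ messages and $C\le2bN$ bits. Then there is a randomized parallel decision tree with depth $r$ and $O(C/b+1)$ queries that has this property. On any input in $\{0,1\}^N$, its output is within total variation distance $(1+C)2^{-\Omega(b)}$ of the transcript of $\Pi$ on a uniformly random pair $(x,y)$ whose $N$ inner products equal that input.
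\end{theorem}

\begin{lemma}\label{lem:program}
The two-party butterfly chasing problem is computed by a program of width $2m$ and length $2b\mu\kappa+1$.
\end{lemma}

\begin{proof}
A state is a pointer together with one auxiliary bit, and the initial pointer is $0^\mu$. Consider stage $\nu$ of some block, and let $e$ be the switch of the current pointer. Flipping coordinate $\nu$ does not change $e$. For $j=1,\dots,b$, the program has two steps. Alice's step overwrites the auxiliary bit with $x_e(j)$. Bob's step flips coordinate $\nu$ if the auxiliary bit and $y_e(j)$ are both $1$. These $2b$ steps add $\langle x_e,y_e\rangle$ to coordinate $\nu$ modulo two. A final identity step makes the length odd.
\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

We prove Theorem~\ref{thm:lower} in three parts.

\paragraph{The term $D$.} This bound goes back to \cite{DNP09}; here is a proof for our setting. Take a path $v_0,\dots,v_D$ in which $v_{i-1}v_i$ has multiplicity $\rho^i$, and attach all other nodes to $v_1$. As in Lemma~\ref{lem:network}, with probability $0.99$ a walk from $v_0$ or $v_1$ runs straight to $v_D$ and then stays on the last edge. By parity, whether $X_\ell=v_D$ depends on which of $v_0,v_1$ is the source. In versions 1 and 3, the node $v_D$ must distinguish these cases. In version 2, the source $v_0$ must detect whether the IDs of $v_{D-1}$ and $v_D$ have been exchanged. Either task takes at least $D-2$ rounds.

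\paragraph{The main term.} We choose large constants $c_1$ and $c_2$, in this order, and then a small constant $c>0$. Let
\[
\lambda=\Bigl\lfloor c\min\Bigl\{\sqrt{\ell D}/\log n,\ \sqrt{n/\log^3n}\Bigr\}\Bigr\rfloor .
\]
If $\lambda<h$, the first part suffices. Otherwise, suppose that some algorithm takes fewer than $\lambda$ rounds. Let $m$ be the least power of two that is at least $\max\{128,h\log n\}$, and put
\[
b=\lceil c_1\log n\rceil,\qquad \kappa=\lceil c_2\lambda/h\rceil .
\]
The program of Lemma~\ref{lem:program} has $w=O(h\log n)$ and $k=O((\lambda/h)\log^2n)$. For small $c$,
\[
3k\lambda=O(\lambda^2\log^2n/D)\le\ell,\qquad 7wk\lambda=O(\lambda^2\log^3n)\le n .
\]
Theorem~\ref{thm:reduction} gives a protocol with $r\le5\lambda/h$ messages and $C=O(\lambda\log^2n)$ bits. The constant in this last bound does not depend on $c_1$ or $c_2$.

We have $N\le wk\le n$ and $2bN\ge c_1c_2\lambda\log^2n$. So, for large $c_1$, Theorem~\ref{thm:lifting} applies with distance at most $0.1$. Reading the answer from the simulated transcript gives a parallel decision tree for butterfly chasing. It has depth $r$, makes $q=O(\lambda\log n)$ queries, and succeeds with probability at least $0.79$. By Lemma~\ref{lem:query},
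\[
c_2\lambda/h\le\kappa\le4(r+1)+64q/m=O(\lambda/h),
\]
with a constant independent of $c_2$. This is a contradiction for large $c_2$.

\paragraph{Short walks.} In $k$-step pointer chasing, Alice and Bob hold $f_A,f_B:[w]\to[w]$. They must find the parity of the value of the length-$k$ program $f_A,f_B,f_A,\dots$. By \cite[Corollary 1.3]{MYZ25}, a randomized protocol with $k-1$ messages and error $1/3$, in which Alice speaks first, needs $\Omega(w/k)$ bits.

Let $\ell\le\sqrt n/\log n$ and $\lambda=\lfloor c\sqrt{\ell D}\rfloor$. Again we may assume $\lambda\ge h$. Let $k$ be the least odd integer above $5\lambda/h$, and let $w=\lceil c_3k\lambda\log^2n\rceil$ for a large constant $c_3$. Then $k\lambda=O(c^2\ell)$ and $wk\lambda=O(c_3c^4\ell^2\log^2n)$, so Theorem~\ref{thm:reduction} applies for small $c$. An algorithm with fewer than $\lambda$ rounds would give a protocol with at most $k-1$ messages and $O(w/(c_3k))$ bits. This is impossible for large $c_3$. \qed

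\section{The exit sampling problem}\label{sec:exit}

We turn to the algorithm. In $O(D)$ rounds, the nodes build a BFS tree and learn $n$ and $\ell$. With $c$ as in Theorem~\ref{thm:upper}, put
\[
\varepsilon=\frac{n^{-c}}{10n^2\ell},\qquad\Lambda=\lceil n\ell/\varepsilon\rceil .
\]

\subsection{Terminologies}

The \emph{level} of a node is $\lev(v)=\lfloor\log_\Lambda\deg(v)\rfloor$. It has $O(\log n)$ bits, and each node tells it to its neighbors. \emph{Window} $j$ is the set $V_j$ of nodes of level $j-1$ or $j$. Each node is in two windows, so all windows can run procedures in parallel with constant overhead.

When $j$ is clear, let $Q$ be the submatrix of $P$ indexed by $V_j$. For $y\in V_j$, let $e(y)$ be the probability of an \emph{upward step} from $y$, that is, a step to a node of level above $j$. For $x,y\in V_j$ and $1\le t\le\ell$, define
\[
a_t(x,y)=Q^{t-1}(x,y)e(y),\qquad p_x(y)=\sum_{t=1}^{\ell}a_t(x,y),\qquad p_x(\emptyset)=1-\sum_{y\in V_j}p_x(y).
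\]
Thus $a_t(x,y)$ is the probability that the walk from $x$ first leaves $V_j$ at step $t$, by an upward step from $y$. The vector $p_x$ is a probability distribution on $V_j\cup\{\emptyset\}$.

The rest of this section proves the following theorem.

\begin{theorem}\label{thm:exit}
In $\tilde O(\sqrt\ell)$ rounds, the network can compute the following for all $j$. For each $y\in V_j$ with $e(y)>0$, it builds a tree $\mathcal T_{j,y}$ in $G[V_j]$ rooted at $y$. For each node $u$ of level $j$, it gives $u$ a value $f(u)\in V_j\cup\{\emptyset,\fail\}$. These satisfy:
\begin{enumerate}
\item Each node lies in $\polylog n$ trees and knows its parent in each. If $f(u)=y\in V_j$, then $u\in\mathcal T_{j,y}$.
\item $\Pr[f(u)=y]\le p_u(y)+\varepsilon$ for all $y\in V_j\cup\{\emptyset\}$, and $\Pr[f(u)=\fail]\le\varepsilon$.
\item The results for different $j$ are independent.
\end{enumerate}
\end{theorem}

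Values within one level may be correlated. This is harmless, since we will use at most one of them.

\subsection{Preliminary: walks inside a window}

\begin{lemma}\label{lem:descent}
A walk from a node $u$ of level $j$ visits a node of level at most $j-2$ within $\ell$ steps with probability at most $\varepsilon$.
\end{lemma}

\begin{proof}
For such a node $v$, reversibility gives $P^t(u,v)=P^t(v,u)\deg(v)/\deg(u)\le1/\Lambda$. Sum over $v$ and $t$.
\end{proof}

\begin{lemma}\label{lem:cheb}
For any $\eta=1/\poly(n)$ there is $d=O(\sqrt{\ell\log n})$ such that the following hold.
\begin{enumerate}
\item[(a)] Let $U\subseteq V_j$ and let $Q_U$ be the submatrix of $P$ indexed by $U$. If $x,y\in U$ are at distance more than $d$ in $G[U]$, then $Q_U^t(x,y)\le\eta$ for all $t\le\ell$.
\item[(b)] Suppose each $x\in V_j$ holds a number $g(x)$ with $|g(x)|\le1/\eta$. A deterministic $O(d)$-round procedure inside $V_j$ lets each $x$ learn $(Q^tg)(x)$, for all $0\le t\le\ell$, with additive error at most $\eta$. The same holds for the transpose of $Q$.
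\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta$ be the diagonal matrix of degrees on $U$. The matrix $\Delta^{1/2}Q_U\Delta^{-1/2}$ is symmetric with spectrum in $[-1,1]$. Degrees within a window differ by a factor less than $\Lambda^2$. So every polynomial $\psi$ satisfies
\begin{equation}\label{eq:norm}
\|\psi(Q_U)\|_2\le\Lambda\max_{|\xi|\le1}|\psi(\xi)| .
\end{equation}
Let $T_i$ be the Chebyshev polynomials, and let $S_t$ be a sum of $t$ independent uniform signs. The identity $\cos^t\theta=\E\cos(S_t\theta)$ gives $\xi^t=\sum_i\Pr[|S_t|=i]\,T_i(\xi)$. By \eqref{eq:norm} and Hoeffding's inequality, for $t\le\ell$,
\[
\Bigl\|Q_U^t-\sum_{i\le d}\Pr[|S_t|=i]\,T_i(Q_U)\Bigr\|_2\le2\Lambda \exp(-d^2/(2\ell)).
\]
Choose $d$ so that this is at most $\eta^2/(2n)$. Part (a) follows, because a polynomial in $Q_U$ of degree at most $d$ has $(x,y)$ entry zero.

For (b), compute $g_i=T_i(Q)g$ for $i\le d$ from $g_0=g$, $g_1=Qg$ and $g_{i+1}=2Qg_i-g_{i-1}$. Each product with $Q$ or its transpose needs one number per edge in each direction. Node $x$ then forms the truncated sum for every $t$ locally.

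It remains to bound the precision. A rounding error made in step $i$ enters step $i'$ multiplied by the Chebyshev polynomial of the second kind of degree $i'-i$, evaluated at $Q$. By \eqref{eq:norm}, this matrix has norm at most $\Lambda(d+1)$. Errors of norm $\zeta$ per step therefore add up to at most $\Lambda(d+1)^2\zeta$, and $\zeta=1/\poly(n)$ suffices. Also $\|g_i\|_2\le\Lambda\|g\|_2$. Hence all transmitted numbers have $O(\log n)$ bits.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exit}}

Each window uses its own random choices, which gives property 3. Fix a window. We choose sufficiently large integers $M=\Theta(\log n)$, $J=\Theta(\log^2n)$ and $K=\poly(n)$, in this order. Encode each \emph{label} $y\in V_j\cup\{\emptyset\}$ by a distinct string $\code(y)\in\{\pm1\}^{O(\log n)}$, using the IDs.

\paragraph{Trials.} We run $J$ independent trials. In a trial, each $y\in V_j$ creates a Poisson number of \emph{points} with label $y$, with mean one. Each point independently receives
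\begin{itemize}
\item a \emph{weight} $W$ with density $W^{-2}$ on $[1,\infty)$,
\item uniform signs $\sigma_1,\dots,\sigma_J$, and
\item bits $\chi_1,\dots,\chi_J$, each equal to one with probability $1/M$.
\end{itemize}
Each $x\in V_j$ also creates points with label $\emptyset$ in the same way, for its own use only. For node $x$, a point with label $y$ and weight $W$ has \emph{value} $z=p_x(y)W$. Node $x$ needs the following sums over points, for $1\le i\le J$:
\[
Z=\sum z,\qquad Z_i=\sum\sigma_iz,\qquad Y_0=\sum z\code(y),\qquad Y_i=\sum\chi_iz\code(y).
\]
To keep numbers bounded, a node discards the points it created for a label if their total weight exceeds $K^2$.

Apart from the terms with label $\emptyset$, each coordinate of each sum has the form $\sum_yp_x(y)g'(y)$, where $y$ knows $g'(y)$. This equals $\sum_{t<\ell}(Q^tg)(x)$ for $g(y)=e(y)g'(y)$. Taking $g'=1$ yields $p_x(\emptyset)$, and so the remaining terms. By Lemma~\ref{lem:cheb}(b), all nodes obtain all their sums in $\tilde O(\sqrt\ell)$ rounds, with any prescribed error $\zeta=1/\poly(n)$.

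\paragraph{Candidates, lists and trees.} In each trial, node $x$ draws $\theta$ uniformly from $[0.9,0.95]$. It \emph{accepts} the trial if
\begin{equation}\label{eq:accept}
\min_i|Z_i|\ge\theta(Z+M).
\end{equation}
Its \emph{candidate} is the sign pattern of $Y_0$ in the first trial it accepts. Its \emph{list} consists of the sign patterns of $Y_1,\dots,Y_J$ in all trials, and so has at most $J^2$ entries.

Let $d$ be given by Lemma~\ref{lem:cheb} for $\eta=1/(\ell K^2)$. Each $y$ with $e(y)>0$ grows $\mathcal T_{j,y}$ by a BFS of depth $d$ through the nodes whose lists contain $\code(y)$. A node takes part in at most $J^2+1$ searches, so all of them finish in $\tilde O(\sqrt\ell)$ rounds.

A node $u$ of level $j$ sets $f(u)=y$ if its candidate is $\code(y)$ and either $y=\emptyset$ or $u\in\mathcal T_{j,y}$. Otherwise it sets $f(u)=\fail$. Property 1 holds by construction.

\paragraph{Analysis.} We first analyze the \emph{ideal} process, in which sums are exact and nothing is discarded. Call a probability \emph{negligible} if the choice of parameters makes it smaller than any prescribed inverse polynomial in $n$.

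For a fixed $x$, the points form a Poisson process. The values with label $y$ have intensity $p_x(y)z^{-2}$ on $[p_x(y),\infty)$; labels with $p_x(y)=0$ contribute nothing. We use two standard identities for a Poisson process $\Xi$ with finite intensity measure $\pi$ and bounded nonnegative functions $\varphi$ \cite[Chapters 3 and 4]{LP17}. They are the exponential formula and the Mecke formula:
\[
\E\exp\sum_{\omega\in\Xi}\varphi(\omega)=\exp\int(\mathrm e^{\varphi}-1)\,d\pi,\qquad
\E\sum_{\omega\in\Xi}\varphi(\omega,\Xi\setminus\{\omega\})=\int\E\,\varphi(\omega,\Xi)\,d\pi(\omega).
\]

\begin{claim}\label{cl:mass}
Except with negligible probability, $\sum\min\{z,1\}\le M$ for every node and every trial.
\end{claim}

\begin{proof}
The mean of this sum is $\sum_yp_x(y)(1+\ln(1/p_x(y)))\le1+\ln(n+1)$. Since $\mathrm e^a-1\le2a$ on $[0,1]$, its exponential moment is at most $\mathrm e^2(n+1)^2$. Apply Markov's inequality and a union bound.
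\end{proof}

Fix $u$ of level $j$. A point is \emph{dominant} if its value for $u$ is positive and at least $2Z/3$. A trial has at most one dominant point. If the first trial accepted by $u$ has one, call it the \emph{selected} point.

\begin{claim}\label{cl:select}
A selected point exists except with negligible probability. Its value is at least $6M$. For each label $y$, the probability that it exists and has label $y$ is at most $p_u(y)$.
\end{claim}

\begin{proof}
Since $|Z_i|\le Z$, condition \eqref{eq:accept} implies $Z\ge9M$. A dominant point of an accepted trial thus has value at least $6M$.

Add to a trial one extra point of value $z$ with fresh signs. Let $\psi(z)$ be the probability that this point is dominant and the trial is accepted. This does not depend on the label of the extra point, and $\psi(z)=0$ for $z<6M$. By the Mecke formula, the probability that a trial is accepted with a dominant point of label $y$ is
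\[
\int_{p_u(y)}^\infty\psi(z)\,\frac{p_u(y)}{z^2}\,dz=p_u(y)A,\qquad\text{where } A=\int_{6M}^\infty\frac{\psi(z)}{z^2}\,dz .
\]
Summing over $y$ shows that a trial is accepted with probability at least $A$.

We next bound $A$ from below. The number of values above $1$ is Poisson with mean one. Together with Claim~\ref{cl:mass}, this gives $\Pr[Z\le M]\ge1/3$. If the original points have total value at most $M$ and $z\ge100M$, the extra point is dominant. The trial is then accepted, because $z-M\ge0.95(z+2M)$. Hence $A\ge1/(300M)$, and the probability that no trial is accepted is negligible. The selected point has label $y$ with probability at most $\sum_{i\ge0}(1-A)^ip_u(y)A=p_u(y)$.

Finally, condition on values among which none is dominant. If $Z=0$, the trial is rejected. Otherwise $\E Z_i^2=\sum z^2\le2Z^2/3$, so $\Pr[|Z_i|\ge0.9Z]<0.83$, independently for each $i$. Such a trial is accepted with probability at most $0.83^J$, which is negligible.
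\end{proof}

If the selected point has label $y$, then $Y_0$ has sign pattern $\code(y)$, and each of its coordinates has absolute value at least $Z/3\ge3M$.

\begin{claim}\label{cl:list}
Except with negligible probability, the following holds for every $x$ and every trial. If a point with label $y$ has value at least $3M$ for $x$, then some $Y_i$ with $i\ge1$ has sign pattern $\code(y)$, with all coordinates of absolute value at least $2M$.
\end{claim}

\begin{proof}
Condition on values satisfying Claim~\ref{cl:mass}. At most $M$ points have value above $1$, and the others have total value at most $M$. For each $i$, with probability at least $\frac1M(1-\frac1M)^M\ge\frac1{4M}$, the given point is the only one of value above $1$ with $\chi_i=1$. In that case $Y_i$ is as claimed. All $J$ indices fail with probability at most $\exp(-J/(4M))$. Take a union bound over nodes, trials and the at most $M$ such points.
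\end{proof}

We return to the actual process. The points of a label are discarded only if there are more than $K$ of them or one has weight above $K$. This has probability at most $2/K$, so the probability that anything is discarded is negligible. Errors of size $\zeta$ change the test \eqref{eq:accept} only when $\theta$ lies in an interval of length $O(\zeta)$, which is also negligible. They do not change the sign patterns above, because of the margins.

Thus, outside an event of probability $\varepsilon$, nothing is discarded, $u$ has a selected point, its candidate is the code of that point's label $y$, and the lists contain all codes promised by Claim~\ref{cl:list}. Property 2 now follows from Claim~\ref{cl:select} and the next claim.

\begin{claim}
Outside this event, $f(u)=y$.
\end{claim}

\begin{proof}
This is clear if $y=\emptyset$. Otherwise, let $W\le K^2$ be the weight of the selected point. Then $p_u(y)\ge6M/W$, and in particular $e(y)>0$. Put
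\[
U=\{x\in V_j: p_x(y)\ge3M/W\}.
\]
Every node of $U$ has $\code(y)$ on its list.

Consider the walks from $u$ counted by $p_u(y)$. By the Markov property at the first visit to $V_j\setminus U$, those that visit this set before leaving $V_j$ have total probability at most $3M/W$. The others stay in $U$ until they leave from $y$. Hence $y\in U$ and
\[
\sum_{t<\ell}Q_U^t(u,y)\ge3M/W>K^{-2}=\ell\eta .
\]
By Lemma~\ref{lem:cheb}(a), $u$ is within distance $d$ of $y$ in $G[U]$. So the BFS from $y$ reaches $u$.
\end{proof}

This completes the proof of Theorem~\ref{thm:exit}. \qed

\section{Proof of the upper bound}\label{sec:upper}

We give a fast procedure that either outputs a node or aborts. It never outputs a node with more than the correct probability, and it rarely aborts. A slow procedure, run only after an abort, supplies the missing probability.

\paragraph{Step 1: exits.} Run Theorem~\ref{thm:exit}. In addition, each $y\in V_j$ with $e(y)>0$ independently picks a neighbor $\nxt_j(y)$ of level above $j$, choosing $v$ with probability $P(y,v)/e(y)$. These choices define a sequence of \emph{phases}:
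\[
u_1=s,\qquad y_i=f(u_i),\qquad u_{i+1}=\nxt_{\lev(u_i)}(y_i).
\]
The sequence ends when $y_i\in\{\emptyset,\fail\}$. The levels of the $u_i$ strictly increase, so there are at most $n$ phases, and each has its own window.

\paragraph{Step 2: marking.} Use the following lemma to find the sequence. Abort if the lemma reports failure or the sequence ends with $\fail$.

\begin{lemma}\label{lem:mark}
There is a procedure that either informs all the nodes $u_i,y_i$ of their roles in their windows or reports failure. It fails with probability at most $\varepsilon$, and takes $\tilde O(\sqrt n+D)$ rounds except with probability $\varepsilon$.
\end{lemma}

\begin{proof}
Form a directed graph with a vertex $[u]$ hosted by each node $u$, and a vertex $[x,j,y]$ hosted by $x$ whenever $x\in\mathcal T_{j,y}$. Its arcs are
\[
[u]\to[u,\lev(u),f(u)],\qquad [x,j,y]\to[x',j,y],\qquad [y,j,y]\to[\nxt_j(y)].
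\]
The first kind is present when $f(u)$ is a node. In the second kind, $x'$ is the parent of $x$ in $\mathcal T_{j,y}$. This graph is acyclic and has out-degree at most one. Each node hosts $\polylog n$ vertices, and arcs join equal or adjacent hosts. So one message can be sent along every arc, in either direction, in $\polylog n$ rounds. It suffices to mark the path that starts at $[s]$.

Make $[s]$ a landmark, and make each other vertex a landmark independently with probability $\min\{1,\Theta(\log n)/\sqrt n\}$. For $\lceil\sqrt n\rceil$ iterations, pass names backward along arcs, so that each vertex learns the first landmark or sink after it if there is one within that distance. Each vertex needs only one name. The landmarks then broadcast what they learned over the BFS tree. Except with probability $\varepsilon$, there are $\tilde O(\sqrt n)$ of them, and the broadcast takes $\tilde O(\sqrt n+D)$ rounds.

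Every node now follows the landmarks from $[s]$ locally. If one of them learned no name, failure is reported. This requires $\lceil\sqrt n\rceil$ consecutive non-landmarks on the path, which has probability at most $\varepsilon$. Otherwise the landmarks on the path send marks forward for $\lceil\sqrt n\rceil$ iterations.
\end{proof}

\paragraph{Step 3: durations.} If $y_i=\emptyset$, put $t_i=\ell+1$. For all other phases in parallel, apply Lemma~\ref{lem:cheb}(b) in the window of the phase, with $g(y_i)=e(y_i)$ and $g=0$ elsewhere. By subtracting the error bound, $u_i$ obtains nonnegative numbers $\alpha_1,\dots,\alpha_\ell$ with
\[
a_t(u_i,y_i)-2\varepsilon\le\alpha_t\le a_t(u_i,y_i).
\]
It chooses $t_i=t$ with probability $\alpha_t/(\sum_{t'}\alpha_{t'}+(2\ell+1)\varepsilon)$, and aborts with the remaining probability.

\paragraph{Step 4: the final phase.} Find the first $i$ with $t_1+\dots+t_i>\ell$, and broadcast $r=\ell-(t_1+\dots+t_{i-1})$. Since phases are ordered by level, this is a binary search over levels, using $O(\log n)$ sums over the BFS tree.

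\paragraph{Step 5: the destination.} In the window of the final phase, apply Lemma~\ref{lem:cheb}(b) to the transpose of $Q$ and the indicator vector of $u_i$. Each $x$ in the window obtains a nonnegative multiple $\beta_x$ of $\varepsilon$ with
\[
Q^r(u_i,x)-2\varepsilon\le\beta_x\le Q^r(u_i,x).
\]
Output $x$ with probability $\beta_x/(\sum_{x'}\beta_{x'}+(2n+2)\varepsilon)$, and abort with the remaining probability. To do so, compute subtree sums in the BFS tree and descend from its root.

\medskip
Aborts are announced over the BFS tree. Except with probability $\varepsilon$, the five steps take $\tilde O(\sqrt n+\sqrt\ell+D)$ rounds. Let $\nu(x)$ be the probability that they output $x$.

\begin{lemma}\label{lem:onesided}
For every $x$ we have $\nu(x)\le P^\ell(s,x)$. The probability of an abort is at most $9n^2\ell\varepsilon$.
\end{lemma}

\begin{proof}
Reveal the random choices one phase at a time. For the analysis, carry out Step 5 as soon as the durations sum to more than $\ell$, ignoring any failure of the marking or of a later phase. The real procedure outputs $x$ only if this process does.

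Condition on the phases before phase $i$, and let $u=u_i$ have level $j$. The random choices of window $j$ are independent of those phases. By Theorem~\ref{thm:exit}, for $y\in V_j$,
\begin{equation}\label{eq:den1}
\Pr[y_i=y]\le p_u(y)+\varepsilon\le\sum_t\alpha_t+(2\ell+1)\varepsilon,
\end{equation}
where the $\alpha_t$ are the numbers computed for the pair $(u,y)$. Hence $\Pr[y_i=y,\,t_i=t]\le\alpha_t\le a_t(u,y)$. For each $v$ of level above $j$, it follows that
\begin{equation}\label{eq:phase}
\Pr[y_i=y,\ t_i=t,\ u_{i+1}=v]\le Q^{t-1}(u,y)P(y,v).
\end{equation}

Suppose that the time remaining at the start of this phase is $r\ge0$. Then
\begin{align}
\Pr[t_i>r]&\le p_u(\emptyset)+\varepsilon+\sum_y\sum_{r<t\le\ell}a_t(u,y)
=1-\sum_y\sum_{t\le r}a_t(u,y)+\varepsilon\notag\\
&\le\sum_xQ^r(u,x)+2\varepsilon\le\sum_x\beta_x+(2n+2)\varepsilon.\label{eq:den2}
\end{align}
The second line uses Lemma~\ref{lem:descent}: a walk whose first exit from the window is not an upward step by time $r$ has either stayed inside until then or fallen two levels. Therefore
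\begin{equation}\label{eq:last}
\Pr[\text{phase $i$ is final and the output is }x]\le\beta_x\le Q^r(u,x).
\end{equation}

A run with output $x$ has a record $(u_1,y_1,t_1,u_2,\dots,u_i,x)$. The probability of this record is at most the product of the right sides of \eqref{eq:phase} for the phases before $i$ and of \eqref{eq:last} for phase $i$. By the Markov property, that product is exactly the probability that the true walk leaves the successive windows at the recorded times along the recorded edges, and then stays in the last window and is at $x$ at time $\ell$. These events are disjoint for different records. Summing over records gives $\nu(x)\le P^\ell(s,x)$.

For the second statement, consider one phase. The value $\fail$ has probability at most $\varepsilon$. By \eqref{eq:den1}, for each $y$, the probability that $y_i=y$ and Step 3 aborts is at most $(2\ell+1)\varepsilon$. By \eqref{eq:den2}, the probability that the phase is final and Step 5 aborts is at most $(2n+2)\varepsilon$. Summing over at most $n$ phases and adding the failure probability of Lemma~\ref{lem:mark} gives at most
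\[
n\bigl(1+n(2\ell+1)+2n+2\bigr)\varepsilon+\varepsilon\le9n^2\ell\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run Steps 1--5. After an abort, the source collects the whole network, including IDs and multiplicities. From this it computes $\nu$ and $P^\ell(s,\cdot)$, and chooses $x$ with probability
\[
\frac{P^\ell(s,x)-\nu(x)}{1-\sum_{x'}\nu(x')} .
\]
This is a distribution by Lemma~\ref{lem:onesided}, and its denominator is the probability of an abort. So overall $x$ is chosen with probability exactly $P^\ell(s,x)$. The source and $x$ exchange IDs in $O(D)$ more rounds, which solves both destination versions. The time is $\tilde O(\sqrt n+\sqrt\ell+D)$ except with probability $9n^2\ell\varepsilon+\varepsilon\le n^{-c}$.
\end{proof}

\section{Conclusion}

For $20\log\ell\le D\le\ell=O(n)$ and multiplicities at most $2^{\poly(n)}$, sampling the destination of a random walk on a multigraph takes $\tilde\Theta(\min\{\sqrt{\ell D},\sqrt n\}+D)$ rounds. The diameter acts as a multiplicative factor, as conjectured in \cite{NDP11}, until $\ell D$ reaches $n$. Beyond that point its effect is additive.

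Three questions remain. First, when every node must learn its positions, Theorem~\ref{thm:lower} matches \cite{DNPT13} up to polylogarithmic factors for $\ell D\le n$. We do not know the complexity of that version in general, since our algorithm never generates the steps inside a phase. Second, for $\ell\gg n$ there is a gap between $\tilde\Omega(\sqrt n+D)$ and $\tilde O(\sqrt\ell+D)$ even for the destination. Third, the factor $\log n$ lost in the first term of Theorem~\ref{thm:lower} comes from the lengths of a butterfly and of an inner product. A direct communication bound for chains of permutations might remove it.

\end{document}
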